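# Breaking the Barrier of 2 for Packet Scheduling in a Bounded Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online scheduling of weighted packets with deadlines in a single buffer that holds at most $B$ packets. The best known competitive ratio for this problem is 2 (Fung, 2009). We give a deterministic algorithm that is 1.98-competitive for every $B$, with arbitrary weights and deadlines. For $B=2$ we also obtain the optimal deterministic ratio $\phi\approx1.618$. The second result assumes, as in Fung's model, that the packets arriving in one time step are seen together.

## 1 Introduction

In *bounded delay buffer management* [7, 8], packets with weights and deadlines arrive online at a switch that can send one packet per time step. The goal is to maximize the total weight sent on time. For an unlimited buffer the deterministic problem is solved. The greedy ratio of 2 was improved to 1.939 [3], 1.854 [12] and 1.828 [5]. Veselý, Chrobak, Jeż and Sgall [13] then reached $\phi=(1+\sqrt5)/2$, which matches the lower bound of [2, 7].

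With a finite buffer, the algorithm must also decide which packets to store. For several buffers, Azar and Levy [1] obtained the ratio 9.82, and Li [10] reduced it to below 4.74. For a single buffer, Li [9] obtained 3 deterministically and 2.618 with randomization. Fung [6] improved both with the 2-competitive algorithm GRQ. Li [11] gave another analysis of GRQ. He also showed that algorithms which store a maximum-weight provisional schedule cannot beat $2-1/B$. To our knowledge no ratio below 2 has been proved for general $B$, even with randomization.

In this paper we give a deterministic algorithm BIDQUEUE (BQ) for a single buffer, and prove that it is 1.98-competitive for every $B$. This narrows the gap $[1.618,2]$ left open in [6]. We also close the gap for $B=2$ in the model of [6].

From [6] we take the idea of a sorted queue that holds only packets the algorithm would actually send. Ranking a packet by its own weight together with the weight of a packet it displaces is due to Englert and Westermann [5], and was developed further in [13]. All three papers use monotone slot values. Our procedure for raising priorities is an ascending auction in the style of [4].

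## 2 The BQ Algorithm

GRQ can lose a factor of 2 in two ways. It may reject an urgent packet in favour of a slightly heavier one that could have waited. It may also fill the buffer with urgent packets and reject slightly lighter ones with distant deadlines. We therefore favour urgent packets when ordering the queue, and distant deadlines when the buffer overflows.

**Notation.** In each time step a set of packets arrives, packets are discarded until at most $B$ remain, and at most one packet is sent. A packet $p$ has weight $w(p)>0$ and may be sent up to and including its deadline $d(p)$. The input is finite. OPT denotes an optimal offline schedule with the same buffer size. A packet is *pending* while it is in BQ's buffer.

Write $x^+=\max(x,0)$ and $H=\lfloor 6B/5\rfloor$. For $\nu\ge0$ let
$$A_\nu(x)=\min\{x/4,\ (x-\nu)^+\}.$$
This function has slope 0 up to $\nu$, slope 1 from $\nu$ to $4\nu/3$, and slope $1/4$ afterwards.

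**Description of the algorithm.** BQ keeps a threshold $\lambda$ and a horizon $D$, both initially 0. Every pending packet has a *bid*, which is at most its weight. The queue is sorted by decreasing bid, with ties broken by earlier deadline and then by order of arrival. If the next transmission is at time $t$, the queue positions are called slots $t,t+1,\dots$. A packet is *overdue* if its slot exceeds its deadline. For $\theta>0$ put
$$P(\theta)=t-1+\#\{\text{pending packets of bid}\ge\theta\},$$
$$N(\theta)=t-1+\#\{\text{pending packets of weight}\ge\theta\}.$$

An integer $Q\ge P(\theta)$ is a *$\theta$-span* if, for every integer $\tau\in[P(\theta),Q]$, at least $Q-\tau$ pending packets of weight at least $\theta$ have deadlines in $(\tau,Q]$. In particular $P(\theta)$ is a $\theta$-span. If $Q$ is a $\theta$-span and $\theta'<\theta$, then $\max(Q,P(\theta'))$ is a $\theta'$-span.

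The packets arriving at time $t$ are processed one by one. Each packet $j$ goes through three procedures.

1. *Bid.* Let $\sigma(j)$ be the largest $\theta\le w(j)$ for which there is a $\theta$-span $Q\ge d(j)$, or 0 if there is none. Put
$$e(j)=w(j)-A_{1.12\lambda}(w(j))+A_{1.12\lambda}(\sigma(j)).$$
Insert $j$ with bid $e(j)$ if $e(j)>1.12\lambda$, and with bid $\min(w(j),0.96\lambda)$ otherwise.

2. *Repair.* Repeat the following while some packet is overdue. Let $p$ be the first overdue packet, and let $C$ consist of $p$ and the packets ahead of it with the same bid. If some packet of $C$ has its bid equal to its weight, discard one such packet. Otherwise raise the common bid of $C$ until it reaches the least weight in $C$ or the next larger bid in the queue.

3. *Overflow.* If $B+1$ packets remain, discard one of them, the *victim*. Call $p$ *weak* if $w(p)<\lambda$, or if $d(p)\le D$ and $w(p)<1.08\lambda$. Other packets are *strong*.
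   - If there is a weak packet, the victim is the lightest weak packet.
   - Otherwise the victim is a packet of least *value*. The value of $p$ is $w(p)/1.08$ if $d(p)\le t+H-1$, and $w(p)$ otherwise. If the victim's value $v$ is at least $\lambda$, perform an *update*: set $\lambda=v$ and $D=t+H-1$, and then reset every bid that is at most $1.12\lambda$ to $0.96\lambda$.

The transmission stage considers each $\tau$ such that slots $t,\dots,\tau$ are all occupied by packets with deadlines at most $\tau$. It raises the bids of these packets to at least the least weight among them. BQ then sends the first packet of the queue. Finally, if $\lambda>0$ and no packet of weight at least $0.84\lambda$ remains, BQ *flushes*: it empties the buffer and sets $\lambda=0$.

Let $y_t$ be the bid of the packet sent at time $t$, or 0 if none is sent. Let $\lambda_t$ be the threshold at that transmission.

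**Simple properties.** We begin with the effect of these procedures on the queue.

**Lemma 1**

*(a) Repair terminates, discards at most one packet, and leaves no packet overdue. If it discards $x\ne j$, then $j$ has bid at least $w(x)$. Hence Bid and Repair together decrease neither $P(\theta)$ nor $N(\theta)$.*

*(b) Suppose Repair discards a packet of weight at least $\theta$, or raises a packet's bid to at least $\theta$. Then that packet's deadline is at most $P(\theta)$ after Repair, and at most $N(\theta)$ before the arrival. A packet raised to at least $\theta$ in the transmission stage then has deadline at most $P(\theta)\le N(\theta)$.*

*(c) If $y_t<\theta$ and $\tau\ge t$, then at most $\tau-t$ packets pending at transmission $t$ have weight at least $\theta$ and deadline at most $\tau$.*

*Proof.* After a raise, the bids are still nonincreasing in the old order. Sorting equal bids by deadline preserves feasibility. So the queue without $j$ stays feasible throughout Repair. The packets ahead of $j$ are therefore on time, and those behind $j$ are overdue by at most one slot. Bids rise through a finite set of values, so there are finitely many raises.

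Discarding $j$ restores feasibility. Suppose $x\ne j$ is discarded. If $p=j$, the predecessor of $j$ is in $C$ and is on time, so $j$ is overdue by exactly one slot. If $p\ne j$, then $j$ is ahead of $p$ and on time. In both cases removing $x$ restores feasibility, and the bid of $j$ is at least that of $C$. This proves (a).

For (b), the deadlines in $C$ are smaller than the slot of $p$. All packets up to that slot have bid at least $\theta$. At most one of them is new, and at most one is discarded. The claim about the transmission stage is immediate.

If (c) failed, such packets would fill slots $t,\dots,\tau$, and their bids would have been raised to at least $\theta$. □

**Lemma 2**

*(a) A victim at time $t$ has weight at most $1.08\lambda_t$. If its weight exceeds $\lambda_t$, its deadline is at most $t+H-1$.*

*(b) A pending packet $p$ with bid $b$ satisfies $b\ge\min(w(p),0.96\lambda)$ and $e(p)\le\max(b,1.12\lambda)$.*

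*(c) Let $\theta$ be at most the threshold after an arrival. If there is a victim of weight at least $\theta$, then all $B$ survivors have weight at least $\theta$. Hence the arrival does not decrease $N(\theta)$.*

*(d) If $\lambda_t>0$, then BQ sends a packet of weight at least $0.84\lambda_t$ at time $t$.*

*Proof.* Parts (a) and (b) follow directly from the rules. For (c), strong packets have weight at least $\lambda$, and weak packets are discarded lightest first. An update leaves $B$ strong packets. By this fact, (c) and the flushing rule, a packet of weight at least $0.84\lambda_t$ is pending at transmission $t$. Part (d) now follows from (b). □

**Phases and pieces.** Cut time into *phases* after each flush. Every phase starts and ends with BQ's buffer empty. We fix one phase, and from now on consider only the packets released in it, also in OPT.

If the phase contains an update, call its last update the *pivot*, and let $t_0$ be its time. Scale the weights so that the pivot sets $\lambda=1$. Let $E$ be the last step of the phase. Steps before $t_0$ are *early*, and steps in $[t_0,E]$ are *late*. Define
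$$\hat y_t=\max(y_t,1.12\lambda_t),\qquad \Lambda_t=\min\Big\{1.12,\ \min_{t\le s\le E}\tfrac43\hat y_s\Big\}.$$
Then $\Lambda_t$ is nondecreasing, $\Lambda_t\ge1.12\lambda_t$, and $\Lambda_t=1.12$ in late steps.

A phase without an update has no victims. In such a phase all steps are early, $\hat y_t=y_t$, and we put $\Lambda_t=0$.

A *piece* is a maximal interval on which $\Lambda_t$ has a constant value $\nu$. Within a piece, write $A=A_\nu$ and $M=4\nu/3$. A packet that arrives or is pending in the piece is *heavy* if its weight exceeds $\nu$, and *light* otherwise.

At the last step $u$ of a nonfinal piece we have $\nu=4\hat y_u/3$. Since $\frac34w(p)\le e(p)\le\hat y_u$ for pending packets, no heavy packet remains then. Thus the heavy packets of a piece arrive and leave within it.

By Lemma 2(a), heavy packets are never victims. Updates do not change bids above $\nu$. So for $\theta>\nu$, the value $P(\theta)$ never decreases during the piece. Moreover, every slot $\tau$ from the current time up to $P(\theta)$ lies in the piece and has $y_\tau\ge\theta$.

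We omit the packet from $w,d,\sigma,e$ when it is clear. For a heavy packet put $\rho=\max(e,\nu)$. Its number $e$ was computed using $A_{\nu'}$ for some $\nu'\le\nu$. It follows that
$$\max\{\sigma,\tfrac34w+A(\sigma)\}\le e\le w,\qquad w-\rho\le A(w)-A(\sigma),\qquad e>\nu\ \Rightarrow\ e\le\tfrac{3w+\sigma}4. \tag{1}$$
The first claim holds because $A_{\nu'}\ge A$ and $A_{\nu'}$ has slopes in $[0,1]$. The second follows from the first by considering $w\ge M$ and $w\le M$ separately. For the third, either $A_{\nu'}(w)=w/4$ or $e=\max(\nu',\sigma)=\sigma$.

Call a packet *$\theta$-free* if $\sigma<\theta\le w$. The next two lemmas count such packets within a piece.

**Lemma 3** *Let $\theta>\nu$, and fix a moment in the piece at which no arrival is being processed. Let $Z$ be a set of $\theta$-free packets that leave after this moment, each with deadline at most $P(\theta)$ on leaving. Let $Z'$ be a disjoint set of packets that have bid at least $\theta$ at this moment. Then at least $|Z|+|Z'|$ later transmissions in the piece have $y_t\ge\theta$.*

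*Proof.* Split these transmissions into maximal runs of consecutive steps. Each packet of $Z$ leaves in the run that contains its deadline.

Consider a run $[s,s']$. If the fixed moment lies in step $s$, call it the start of the run and put $c=|Z'|$. Otherwise the start is the beginning of step $s$, and $c=0$. If $Z'\neq\emptyset$, the first run is of the former kind. Let $P_0$ be the value of $P(\theta)$ at the start, and let $Z_x$ consist of the packets of $Z$ with deadlines in $[s,x]$. We prove by induction on $x\in[P_0,s']$ that
$$|Z_x|+c\le x-s+1.$$

Suppose all of $Z_x$ arrived before the start. Then all the packets being counted occupy distinct slots of $[s,x]$ at the start, and the bound holds.

Otherwise look at the queue just before the arrival of the last packet $j$ of $Z_x$. Since $j$ is $\theta$-free, $x>P(\theta)\ge P_0$ and $x$ is not a $\theta$-span. Take the least $\tau\ge P(\theta)$ such that fewer than $x-\tau$ pending packets of weight at least $\theta$ have deadlines in $(\tau,x]$. By minimality $\tau$ is a $\theta$-span, so $\tau<d(j)$.

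The packets of $Z$ that have already left have deadlines at most $P(\theta)\le\tau$. So all of $Z_x\setminus Z_\tau$ except $j$ is pending, and $|Z_x|\le|Z_\tau|+x-\tau$. This completes the induction. Take $x=s'$ and sum over the runs. □

A $\theta$-free packet *escapes* at level $\theta$ if BQ sends it while its deadline exceeds $P(\theta)$. A slot $\tau$ is *uncovered* at level $\theta$ if $y_\tau<\theta$ or $\tau$ lies after the piece.

**Lemma 4** *Let $\theta>\nu$. Consider the packets of weight at least $\theta$ that BQ sends in the piece and OPT sends later in an uncovered slot. Their number is at most the number of packets that escape at level $\theta$ in the piece.*

*Proof.* Let $F$ start at the last slot before the piece. When a packet with $\sigma\ge\theta$ arrives, take a $\theta$-span $Q$ that is at least its deadline, and replace $F$ by $\max(F,Q)$. Thus every pending packet of weight at least $\theta$ and deadline above $F$ is $\theta$-free.

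Each packet that escapes with deadline at most the current $F$ deposits one unit in a bank. Each uncovered slot $\tau$ with $\tau\le F$ at transmission $\tau$ withdraws one unit.

Consider a packet counted by the lemma. If its deadline exceeds $F$ when BQ sends it, then it escapes without making a deposit. Otherwise its slot in OPT makes a withdrawal. It therefore suffices to show that the balance $k$ is never negative.

Let $n(\tau,F]$ be the number of pending $\theta$-free packets with deadlines in $(\tau,F]$. We maintain $k\ge0$ and
$$F-\tau\le k+n(\tau,F]\qquad\text{for }P(\theta)\le\tau\le F. \tag{2}$$

Suppose $F$ increases to $Q$. For $\tau\ge F$, the definition of a span gives the new inequality. For $\tau<F$, add $Q-F\le n(F,Q]$ to the old one. A discarded packet of weight at least $\theta$ has deadline at most $P(\theta)$, so it does not affect (2). A sent packet that is counted in (2) makes a deposit.

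It remains to consider a withdrawal at time $t$, which we make just before the transmission. Then $P(\theta)=t-1$. For $t\le\tau\le F$, inequality (2) at $t-1$ and Lemma 1(c) give
$$k+n(\tau,F]\ge(F-t+1)-(\tau-t)=F-\tau+1.$$
In particular $k\ge1$, and (2) survives for all $\tau\ge t$. At the end of the piece no $\theta$-free packet remains, so (2) shows that the balance covers all later withdrawals. □

**Charging scheme.** If OPT sends a packet released at time $r$, we split its weight into a *low part* $\min(w,\Lambda_r)$ and a *high part* $(w-\Lambda_r)^+$. We charge the high parts piece by piece.

For $x\ge\nu$ let
$$X(x)=\max\{\nu,\ \tfrac34x,\ \tfrac{53}{56}\nu+A(x)\}.$$
This function has $X(\nu)=\nu$ and slopes in $[0,1]$, so $X(x)\le x$. Give step $t$ the price
$$Y_t=\begin{cases}\max(y_t,\nu)&\text{if $t$ is late,}\\ \min(\frac43\hat y_t,\ \hat y_t+\frac\nu3)&\text{if $t$ is early.}\end{cases}$$
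In both cases $\max(\hat y_t,\nu)\le Y_t\le\max(y_t,\nu)+\nu/3$.

A heavy packet sent at time $t$ is *raised* if $y_t>\rho$, and *plain* otherwise. A raised packet has deadline at most $P(y_t)$, by Lemma 1(b). A plain packet has $\max(y_t,\nu)=\rho$. Define
$$K=\begin{cases}w+A(w)&\text{for a raised packet,}\\ \kappa+w+\max(\rho,X(w))-X(\max(\sigma,\nu))&\text{for a plain packet.}\end{cases}$$
Here $\kappa=A(\rho)$ if the packet arrived after the pivot, and $\kappa=(\rho-M)^+/4$ otherwise.

The *charge* of step $t$ is $C_t=K+Y_t-\max(y_t,\nu)$ if it sends a heavy packet, and $C_t=Y_t$ otherwise.

**Lemma 5** *The high parts of OPT's packets released in a piece sum to at most $\sum_t(C_t-\nu)$, where $t$ ranges over the piece.*

*Proof.* Give each heavy packet a *debt* $z$. If it is discarded before the pivot, or discarded in a phase without a pivot, let $z=(w-\max(\sigma,M))^+/4$. Otherwise let $z=w-\rho$. For this proof put $Y_\tau=\nu$ after the piece.

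Suppose OPT sends a heavy packet at time $\tau$. We claim that $w-z\le Y_\tau$, unless the packet is plain and BQ sent it before $\tau$.

- Suppose it is pending at transmission $\tau$. Then $\frac34w\le e\le\hat y_\tau$, so $\rho\le Y_\tau$. This settles the second kind of debt. With the first kind, $\tau$ is early, and (1) gives $w-z\le\max\{e,\min(w,\frac34w+\frac\nu3)\}\le Y_\tau$.
- If it has been discarded, then $y_\tau\ge w$ by Lemma 1(b).
- If it has been sent as a raised packet, then $y_\tau\ge\rho$.

In the exceptional case, $X(x)\le x$ gives
$$w-z=\rho\le Y_\tau+(\rho-X(w))^++\int_{\min(w,Y_\tau)}^{w}X'(\theta)\,d\theta .$$
Slot $\tau$ is uncovered at every level in this integral. By Lemma 4, we can pay for all these integrals by charging each sent packet $X'(\theta)\,d\theta$ at each level where it escapes. A raised packet sent at time $t$ pays at most $X(w)-X(y_t)\le w-y_t$. A plain packet pays at most $X(w)-X(\max(\sigma,\nu))$. It also pays its own term $(\rho-X(w))^+$ and its own debt $w-\rho$.

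The debts of discarded and raised packets remain. A debt of the first kind is the integral of $A'$ over $(\max(\sigma,M),w]$. By (1), a debt of the second kind is at most the integral of $A'$ over $(\sigma,w]$. At level $\theta$, let $Z$ consist of the packets owing at this level that are discarded, or are raised and sent with bid at least $\theta$.

For $\theta>M$, apply Lemma 3 from the start of the piece. It moves the debts of $Z$ to distinct steps with $y_t\ge\theta$.

For $\nu<\theta\le M$, let the packets of $Z$ sent in early steps pay for themselves. All other packets of $Z$ leave after the pivot. Apply Lemma 3 to them at the pivot, taking for $Z'$ the packets then pending that are later sent as plain packets with bid at least $\theta$. Their bid equals $e$ throughout, so they are admissible. The debts are thus moved to distinct late steps with $y_t\ge\theta$ that do not send a packet of $Z'$.

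Raised packets pay the rest of their debts themselves. Altogether, the debts now cost a step as follows.

- A step sending a raised packet pays at most once per level up to $w$, hence at most $A(w)$.
- A step sending a plain packet receives at most $\kappa$.
- Any other step receives nothing.

Adding the terms $Y_t-\nu$ and the earlier payments proves the lemma. □

For the low parts, assume that the phase has a pivot, since otherwise they vanish. Let $T_1$ be the last time at which there is a victim of weight at least $0.84$. The victim of the pivot qualifies, so $T_1\ge t_0$. By Lemma 2(c) and the flushing rule,
$$E\ge T_1+B-1,\qquad\text{and } N(0.84)\le E\text{ before and after every arrival in the phase.} \tag{3}$$
Before the pivot, the second claim holds because $N(0.84)\le t_0+B-1$.

A step that sends a packet receives a *supplement*
$$g_t=\begin{cases}(\min(w,\Lambda_t)-1)^+&\text{if $t$ is early,}\\ 0&\text{if $t$ is late and }d\le E,\\ (w-1)^+&\text{if $t$ is late, $d>E$ and the packet is light,}\\ (1.12-\max(1,\sigma))^+&\text{if $t$ is late, $d>E$ and the packet is heavy.}\end{cases}$$
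Idle steps, and steps of a phase without a pivot, have $g_t=0$.

**Lemma 6** *For the packets that OPT sends after $E$, the amounts by which their low parts exceed 1 sum to at most $0.016B+\sum_tg_t$.*

*Proof.* Fix $\theta\in(1,1.12]$. Put $E^*=E+H-B$ if $\theta\le1.08$, and $E^*=E$ otherwise. By Lemmas 1(b) and 2(a), together with (3), BQ sends every packet with weight at least $\theta$ and deadline above $E^*$.

Call such a packet *exempt* if it is sent in a late step, is heavy, and has $\sigma\ge\theta$. Call it a *payer* if it is not exempt and is sent at a time $t$ with $\Lambda_t\ge\theta$. The levels at which a packet is a payer have total length at most the supplement of its step.

Let $F$ start at $E^*$. Whenever an exempt packet arrives with deadline above $F$, increase $F$ to a $\theta$-span $Q$ that is at least this deadline. Just before the increase, $F\ge E\ge P(\theta)$. So at least $Q-F$ pending packets of weight at least $\theta$ have deadlines in $(F,Q]$. None of them is exempt, and we are in the final piece, so they are payers.

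For the final value of $F$, at least $F-E^*$ payers therefore have deadlines at most $F$. Any packet that OPT sends after $F$ with low part at least $\theta$ is a further payer. Hence the number of packets that OPT sends after $E$ with low part at least $\theta$ is at most $E^*-E$ plus the number of payers. Integrate over $\theta$, using $0.08(H-B)\le0.016B$. □

A packet that OPT sends at time $t\le E$ has low part at most $\Lambda_t$. At most $B$ packets are sent after $E$, because all of them are in OPT's buffer at time $E$. Cap the low parts of the latter packets at 1. The sum of all low parts is then $\sum_t\Lambda_t+B-\Delta$ for some $\Delta\ge0$.

Define the *surplus* of a step that sends weight $w$ as $s_t=1.98w-C_t-g_t$. Lemmas 5 and 6 give, for a phase with a pivot,
$$1.98\,w(\mathrm{BQ})-w(\mathrm{OPT})\ \ge\ \sum_ts_t+\Delta-1.016B. \tag{4}$$
For a phase without a pivot, the right side is simply $\sum_ts_t$.

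**Lemma 7**

*(a) Every early step has $s_t\ge0$.*

*(b) Every late step has $s_t\ge1.98\min(w,1)-1.12\ge0.54$.*

*(c) A late step has $s_t\ge1.016$ if $y_t>1.12$, or if $w\ge1.08$ and $d\le E$.*

*Proof.* We first bound $K$ for a heavy packet when $\nu=1.12$, so that $\frac{53}{56}\nu=1.06$.

For a raised packet, $1.98w-K=0.98w-A(w)\ge1.09$. In a late step such a packet has $g_t=0$, by (3).

For a plain packet with $\rho=\nu$, (1) gives $w\le M$ and $\sigma\le\nu$. So $K=w+(w-1.18)^+$, and again $1.98w-K\ge1.09$.

Now take a plain packet with $\rho=e>\nu$. Let $G(\sigma)=\max(1,\sigma)$ for $\sigma\le\nu$, and $G(\sigma)=X(\sigma)$ otherwise. Put
$$K^*=K+(1.12-\max(1,\sigma))^+=\kappa+w+\max(e,\,1.06+A(w))-G(\sigma).$$
We show that $1.98w-K^*\ge1.016$, using
$$G(\sigma)\ge1+A(\sigma),\qquad G(\sigma)\ge0.9275+\tfrac54A(\sigma),\qquad G(\sigma)\ge0.02+0.98\cdot\tfrac{2+\sigma}3. \tag{5}$$
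These bounds are clear for $\sigma\le\nu$. For $\sigma>\nu$ we have $G\ge1.06+A(\sigma)$ and $G\ge\frac34\sigma\ge3A(\sigma)$. The first bound is immediate, and averaging with weights $\frac78,\frac18$ gives the second. For the third it suffices that $G\ge(2+\sigma)/3$. This follows from $G\ge\sigma-0.06$ when $\sigma\le M$, and from averaging with weights $\frac56,\frac16$ when $\sigma\ge M$.

Note that $e<1.06+A(w)$ implies $w<2.12$, since $e\ge\frac34w$. When $w\le2.12$ it is enough to prove $K^*\le2w-1.06$, because $1.06-0.02\cdot2.12>1.016$.

Suppose the packet arrived after the pivot. Then $\kappa=A(e)$ and $e=w-A(w)+A(\sigma)$.

- If $w\ge2.12$, then $K^*\le\frac54e+w-G(\sigma)\le\frac{31}{16}w-0.9275$. So $1.98w-K^*\ge0.0425\cdot2.12+0.9275>1.016$.
- If $w<2.12$ and $e\le1.06+A(w)$, then $\kappa\le e-1.12$ and the first bound in (5) give $K^*\le2w-1.06$.
- If $w<2.12$ and $e>1.06+A(w)$, then $\sigma>\nu$. Indeed, $\sigma\le\nu$ would give $w>M$ and $e=\frac34w\le1.06+A(w)$. Now $\kappa\le A(w)$ and $G(\sigma)\ge1.06+A(\sigma)$ give $K^*\le2w-1.06$.

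Suppose instead that it arrived before the pivot. Then $\kappa=(e-M)^+/4$.

- If $e<1.06+A(w)$, use $\kappa+A(w)\le w-1.12$ and $G(\sigma)\ge1$. These give $K^*\le2w-1.06$.
- Otherwise use $\kappa\le(e-1.12)/4$, the third bound in (5), and $\sigma\ge4e-3w$ from (1). These give $1.98w-K^*\ge(2.86+0.17e)/3>1.016$, since $e>1.12$.

This proves (b) and (c) for heavy packets, as $g_t\le0.12$. A light packet in a late step has $C_t=1.12$ and $g_t\le(w-1)^+$, and $w\ge0.84$ by Lemma 2(d). So (b) holds for it. Part (c) follows from $1.98\cdot1.08-1.12>1.016$.

For (a), first consider a heavy packet in a piece with $\nu>0$. Rescale so that $\nu=1.12$. Since $\nu\le1.12$ before rescaling, we still have $g_t\le0.12$. The bounds on $K$ above apply, so $s_t\ge1.016-1.12/3-0.12>0$. If $\nu=0$, then $g_t=0$, and (1) gives $C_t=K\le\frac{31}{16}w$.

A light packet has $\hat y_t\le\frac43w$ by Lemma 2(d). So $C_t+g_t\le\frac{16}9w+0.12w<1.98w$. An idle step has charge 0. □

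It remains to show that the late steps pay for the term $1.016B$ in (4). This is where the choice of victims matters.

**Lemma 8** $\sum_{t=t_0}^{E}s_t+\Delta\ge1.016B$.

*Proof.* Let $D=t_0+H-1$ be the horizon set by the pivot, and let $L=E-t_0+1$. Let $E_1\le E$ be the first late step after which no packet of weight at least $0.96$ is pending. Lemma 2(b) and (c) give three facts.

- Every step of $[t_0,E_1]$ sends weight at least $0.96$.
- At least $B$ of these steps send weight at least 1.
- $N(0.96)\le E_1$ from the pivot up to transmission $E_1$, whenever no arrival is being processed.

By Lemma 1(b), during this period any packet raised to a bid of at least $0.96$ has deadline at most $E_1$. So does any packet of weight at least $0.96$ that Repair discards.

*Case 1: $E_1>D$.* The interval $[t_0,E_1]$ has at least $H+1>1.2B$ steps. By Lemma 7(b), the total surplus is at least $0.86B+0.7808\cdot0.2B>1.016B$.

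*Case 2: $E_1\le D$.* We first claim that at least $B$ strong packets are sent in $[t_0,E_1]$. There are $B$ of them just after the pivot. If Repair discards one, its deadline is at most $D$, so its weight is at least $1.08$. By Lemma 1(a), the arriving packet is then strong too. Overflow discards a strong packet only if $B$ strong packets remain. So arrivals never decrease the number of strong packets, which proves the claim.

Call a step of $[t_0,E_1]$ *loose* if it sends a packet with bid exactly $0.96$ and deadline above $E_1$. Let $\ell$ be the number of loose steps.

Consider a step of $[t_0,E_1]$ that sends a strong packet. If $y_t>1.12$ or $d\le E_1$, then $s_t\ge1.016$ by Lemma 7(c). Otherwise the packet received the bid $0.96$ at the pivot or on arrival, and was not raised afterwards. Such a step is loose and has $s_t+0.16\ge1.02$. With Lemma 7(b) for the remaining steps,
$$\sum_{t=t_0}^Es_t+0.16\,\ell\ \ge\ 1.016B+0.54(L-B).$$
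It is therefore enough to prove
$$\Delta\ge0.16\,\ell-0.32(L-B). \tag{6}$$

By (3), at most $T_1-t_0\le L-B$ loose steps precede $T_1$. If there are no others, (6) holds. Otherwise let $T$ be the first loose step with $T\ge T_1$.

Consider a packet of weight at least $0.96$ that is pending at a loose transmission at time $T$ or later. By the order of the queue, it has bid $0.96$ and deadline above $E_1$. Neither Repair nor Overflow discards it, so BQ sends it. Applied to the strong packets at time $T$, this shows that at least $B$ late steps send packets released by time $T$. Hence BQ sends at most $L-B$ packets released after $T$.

We now cover OPT's capped low parts with the following allowances.

- Each loose slot from $T$ onwards gets $0.96$. Every other slot $t\le E$ gets $\Lambda_t$.
- Each packet that OPT sends after $E$ gets $0.84$.
- Each packet released by time $T$ that OPT sends at time $T$ or later gets a bonus of $0.16$. There are at most $B$ of these.
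- Each packet released after $T$ that BQ sends gets a bonus of $0.16$. There are at most $L-B$ of these.

Only packets that OPT sends after $E$, or in a loose slot $\tau\ge T$, need checking. Those with a bonus are covered, since $0.84+0.16=1$ and $0.96+0.16=1.12$. Any other such packet is released after $T$ and is not sent by BQ.

If it is a victim or is flushed, its weight is below $0.84$, so it is covered. Suppose Repair discards it. If OPT sends it after $E$, its weight is below $0.84$ by Lemma 1(b) and (3). Finally, suppose OPT sends it in a loose slot $\tau$ and $w>0.96$. It is not pending at transmission $\tau$, since BQ would then send it. So it was discarded by time $\tau$, with $\tau\le d\le P(w)$. As $P(w)$ does not decrease after $T$, we get $y_\tau\ge w>0.96$, a contradiction.

The allowances total at most
$$\sum_t\Lambda_t-0.16\big(\ell-(L-B)\big)+B+0.16(L-B).$$
This proves (6). □

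By Lemmas 7(a) and 8, the right side of (4) is nonnegative. A phase without a pivot needs only Lemmas 5 and 7(a). Summing over the phases gives our main result.

**Theorem 1** *For a single buffer of any size $B$, BQ is 1.98-competitive.*

## 3 A Buffer of Size Two

When $B=2$, an algorithm looks at its stored packet and the arrivals of the current step. It sends one packet and keeps at most one other. In this case a potential function gives the optimal ratio. Put $\alpha=1/\phi=\phi-1$, so that $\alpha+\alpha^2=1$.

**Description of the algorithm.** For each $\theta>0$ we simulate a schedule $S_\theta$ on the packets of weight at least $\theta$. It sends an available packet of earliest deadline. Among the other packets that do not expire, it keeps one of latest deadline.

This schedule sends the largest possible number of these packets. Indeed, storing a later deadline never hurts, and a stored packet adds at most one future transmission. Hence $w(\mathrm{OPT})\le\int_0^\infty|S_\theta|\,d\theta$. At any time only finitely many of the schedules differ.

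At the start of step $t$, let $o=d-t+1$ for the packet stored by $S_\theta$, and $o=0$ if there is none. Define $a$ in the same way for the algorithm's stored packet, with $a=0$ also when its weight is below $\theta$. Put
$$f(\theta)=\begin{cases}\alpha^{2a}&\text{if }o>a,\\0&\text{otherwise,}\end{cases}\qquad\Phi=\int_0^\infty f(\theta)\,d\theta.$$
Primes denote values at the start of the next step. The algorithm chooses what to send and keep so as to maximize $\phi w-\Phi'$, where $w$ is the weight sent.

**Lemma 9** *In every step, $\phi w+\Phi-\Phi'\ge\int_0^\infty u(\theta)\,d\theta$, where $u(\theta)$ is 1 if $S_\theta$ sends a packet and 0 otherwise.*

*Proof.* Let $p$ and $q$ be the heaviest and second heaviest available packets, where they exist. Move I sends $p$ and keeps the heaviest other packet with deadline above $t$, if there is one. Move II sends $q$ and keeps $p$. If $q$ exists and $d(p)>t$, choose these moves with probabilities $\alpha$ and $\alpha^2$. Otherwise choose Move I.

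The algorithm does at least as well as this random choice. So it suffices to show, for each $\theta$, that
$$\phi\Pr[w\ge\theta]-u+f\ \ge\ \mathbb E f'. \tag{7}$$
Let $k$ be the number of available packets of weight at least $\theta$.

If $k=0$, then $S_\theta$ has at most its stored packet. So $f=u$ and $f'=0$.

If $k=1$, then $\phi\Pr[w\ge\theta]\ge1$. Moreover $f'=0$ unless $S_\theta$ has both a stored packet and a new one. In that case $a=0<o$, so $f=1\ge f'$.

If $k\ge2$, the left side of (7) is at least $\alpha+f$. If Move I keeps a packet of weight at least $\theta$, then $f'\le\alpha^2$ after either move, and (7) holds. Otherwise every available packet of weight at least $\theta$, except possibly $p$, has deadline $t$. There are two cases.

- Suppose $d(p)=t$. Then $f'>0$ only if $S_\theta$ keeps its stored packet. This forces $a\le1<o$, so $\alpha+f\ge\alpha+\alpha^2=1\ge f'$.
- Suppose $d(p)>t$. Then $\mathbb Ef'\le\alpha+\alpha^2f'_{\mathrm{II}}$, where $f'_{\mathrm{II}}$ is the value after Move II. If $f'_{\mathrm{II}}>0$, then $S_\theta$ keeps its stored packet, whose deadline exceeds $d(p)$. If $p$ was the algorithm's stored packet, then $f=\alpha^2f'_{\mathrm{II}}$. Otherwise $a\le1<o$ and $f\ge\alpha^2$.

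In both cases (7) follows. □

Initially $\Phi=0$, and $\Phi$ is never negative. Summing Lemma 9 over time shows that the algorithm is $\phi$-competitive.

The lower bound of $\phi$ in [2, 7] uses only packets whose deadline is at most one step after their release. On such inputs an optimal schedule never needs to hold more than two packets, so the lower bound applies to $B=2$.

**Theorem 2** *For a single buffer of size $B=2$, with the arrivals of each step seen together, the optimal deterministic competitive ratio is $\phi$.*

## 4 Conclusion

The ratio 2 can be beaten by a margin that does not depend on the buffer size. We have not tried to find the best constants. Most of the loss in our analysis comes from overflows: in a phase without one, the same proof gives the ratio $31/16$.

For $B\ge3$ the optimal deterministic ratio now lies in $[1.618,1.98]$. It remains open whether it equals $\phi$, as it does for $B=2$ and for an unlimited buffer. Our results concern a single buffer only, and do not improve the bound of [10] for several buffers.
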